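# A Projection Algorithm with the Optimal Complexity Exponent for Nonmonotone Generalized Linear Complementarity Problems over a Polyhedral Cone

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the affine variational inequality associated with the generalized linear complementarity problem (GLCP). Pseudomonotonicity is replaced by two weaker conditions: the symmetric part of the matrix has at most ν negative eigenvalues, and a standard coercivity condition holds. Given the negative directions, a projection algorithm reaches relative residual ε with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ projections and matrix–vector products if ν = 1. The count is $\varepsilon^{-3/2-o(1)}$ if ν = 2, and $\varepsilon^{-(\nu-1)-o(1)}$ for fixed ν ≥ 3. These bounds involve neither the dimension nor an error bound constant. Among dimension-free bounds for deterministic methods, the first is optimal up to a constant factor and the others have optimal exponents. With one linear feasibility test per outer iteration, the algorithm terminates at an exact solution. Every solvable pseudomonotone problem belongs to the case ν = 1.**

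***Index Terms*—GLCP, projection-type algorithm, negative eigenvalues, finite termination, optimal convergence rate.**

## I. INTRODUCTION

Take $M,N\in R^{m\times n}$ and $p,q\in R^m$, and put $f(x)=Mx+p$, $g(x)=Nx+q$. Let $K=\{v\mid Av\ge0,\ Bv=0\}$ be a polyhedral cone, with dual cone $K^\circ=\{A^T\lambda_1+B^T\lambda_2\mid\lambda_1\ge0\}$. The GLCP asks for $x^*$ with

$$f(x^*)\in K,\qquad g(x^*)\in K^\circ,\qquad f(x^*)^Tg(x^*)=0. \tag{1.1}$$

We write $X^*$ for its solution set. Background and applications can be found in [2, 3].

Liu, Tang and Ren [1] pass from (1.1) to an affine variational inequality with solution set $\Omega^*$ and apply a variant of the Solodov–Svaiter method [4]. For solvable pseudomonotone problems, their main theorem states that $\mathrm{dist}(x^k,\Omega^*)\le c_1/\sqrt{k+1}$ for large $k$. See also [5].

Other methods are known to do better. The extragradient method converges linearly, with $O(\tau^2)$ steps for each halving of the error, where $\tau$ is an error bound constant [6]. Suppose only that there is a Minty solution, that is, a feasible $x^*$ with $\langle F(x),x-x^*\rangle\ge0$ for all feasible $x$. Then residual $\varepsilon$ is reached in $O(\varepsilon^{-2})$ steps [7]. On bounded sets, an ellipsoid method takes time polynomial in the dimension and $\log\varepsilon^{-1}$ [8]. To our knowledge, $O(\varepsilon^{-2})$ is the best published bound for the problems of [1] that is free of both the dimension and $\tau$. For monotone problems the optimal exponent is 1 [9, 10].

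Without Minty solutions, the closest work concerns low-dimensional structure. Rank-1 bimatrix games are solved by bisection over a parametric linear program [11], while games of rank three are PPAD-hard [12]. Approximating a Brouwer fixed point of a Lipschitz map in fixed dimension $\nu\ge2$ takes $\Theta(\varepsilon^{1-\nu})$ evaluations [13, 14].

We determine the dimension-free complexity exponent in terms of the number $\nu\ge1$ of negative eigenvalues allowed. For deterministic methods under Assumption 3.1, it is

$$\alpha(\nu)=\max\{(\nu+1)/2,\ \nu-1\}.$$

For the problems of [1], our algorithm improves $\varepsilon^{-2}$ to $\varepsilon^{-1}\log\varepsilon^{-1}$ and $\tau^2$ to $\tau\log\tau$, and it terminates finitely. It also applies to problems with no Minty solution.

Section II relates (1.1) to the variational inequality. Section III gives the algorithm and its convergence rate, Section IV proves the lower bounds, and Section V concludes.

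Norms are Euclidean unless marked otherwise. We write $P_\Omega$ for the projection onto $\Omega$ and $N_\Omega$ for its outward normal cone. Also $a_+=\max\{a,0\}$, and $\preceq$ is the semidefinite order.

## II. REFORMULATIONS OF THE PROBLEM GLCP

Put $Q=M^TN$, $F(x)=Qx+M^Tq$ and $\Omega=\{x\mid f(x)\in K\}$. As in [1, (2.3)], let $\Omega^*$ be the set of $x^*\in\Omega$ such that

$$\langle F(x^*),x-x^*\rangle\ge0\qquad\forall x\in\Omega. \tag{2.1}$$

Every affine variational inequality on a polyhedron can be written in this form.

The left side of (2.1) equals $g(x^*)^T(f(x)-f(x^*))$. Hence $X^*\subseteq\Omega^*$. Equality holds if $K\subseteq f(R^n)$, as one sees by testing with $f(x)=0$ and $f(x)=f(x^*)+v$, $v\in K$.

Equality is asserted in [1] without such a condition, but it can fail. For $K=R_+$, $f\equiv0$ and $g(x)=x$, we have $\Omega^*=R$ and $X^*=R_+$. The next theorem closes this gap in the setting of [1]. Recall that $F$ is pseudomonotone on $\Omega$ if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$ for $x,y\in\Omega$.

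**Theorem 2.1** Let $F$ be pseudomonotone on $\Omega$, and let $\hat x\in\Omega^*$. Then $\Omega^*$ consists of those $x=\hat x+v\in\Omega$ for which

$$\langle F(\hat x),v\rangle=0,\qquad -F(x)\in N_\Omega(\hat x),\qquad Q^Tv-F(\hat x)\in N_\Omega(\hat x). \tag{2.2}$$

Given $\hat x$, one linear feasibility problem yields a point of $X^*$ or shows that $X^*=\emptyset$.

**Proof** Let $x\in\Omega^*$. Both $x$ and $\hat x$ are Minty solutions, so $\langle F(\hat x),v\rangle=\langle F(x),v\rangle=0$. This gives the first two conditions. The function $y\mapsto\langle F(y),y-x\rangle$ attains its minimum over $\Omega$ at $\hat x$, which gives the third.

Conversely, pairing the last two conditions with $v$ gives $\langle Qv,v\rangle=0$. Hence $\langle F(x),v\rangle=0$, and the second condition shows that $x\in\Omega^*$.

Since $\langle Qv,v\rangle=0$ on $\Omega^*$, the function $f^Tg$ agrees there with its linearization at $\hat x$. So (1.1) adds only linear conditions to (2.2). ∎

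From now on we use orthonormal coordinates in the affine hull of $\Omega$, and replace $F$ by its component parallel to that hull. This preserves solutions, distances and pseudomonotonicity, as well as the residual below. We may thus assume that $\Omega\subseteq R^n$ has interior points and $n\ge1$. Only $Q,F,\Omega$ are needed from here on, and the letter $m$ is reused.

Fix $L>0$ with $L\ge\|Q\|$, and put

$$\beta=\frac1{10L},\qquad r(x)=x-P_\Omega(x-\beta F(x)).$$

The zeros of $r$ are the points of $\Omega^*$.

**Proposition 2.1**

(i) The map $r$ is $6/5$-Lipschitz.

(ii) If $z=w-r(w)$, then $(\beta^{-1}I-Q)r(w)\in F(z)+N_\Omega(z)$.

(iii) If $z\in\Omega$ and $v\in F(z)+N_\Omega(z)$, then $\|r(z)\|\le\beta\|v\|$.

**Proof** For (i), write $r=(I-P_\Omega)\circ(I-\beta F)+\beta F$ and recall that $I-P_\Omega$ is nonexpansive. For (ii), use $r(w)-\beta F(w)\in N_\Omega(z)$. For (iii), use $z=P_\Omega(z-\beta F(z)+\beta v)$. ∎

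The next property is classical; see [15].

**Proposition 2.2** If $F$ is pseudomonotone on $\Omega$, then $Q+Q^T$ has at most one negative eigenvalue. Moreover, if $x\in\Omega$ and $F(x)\ne0$, then $\langle Qv,v\rangle\ge0$ for all $v\perp F(x)$.

**Proof** Let $x$ be interior and $v\perp F(x)$. Applying the definition to $x$ and $x+\theta v$, with $\theta>0$ small, gives $\langle Qv,v\rangle\ge0$. So the form is nonnegative on a subspace of codimension at most one. Boundary points with $F(x)\ne0$ follow by taking limits. ∎

## III. ALGORITHM AND GLOBAL CONVERGENCE

Fix a starting point $x^0\in\Omega$.

**Assumption 3.1**

(i) A matrix $U\in R^{n\times\nu}$, $\nu\ge1$, with orthonormal columns is given, and $\langle Qv,v\rangle\ge-L\|U^Tv\|^2$ for all $v$.

(ii) There are $D>0$ and $\tilde x\in\Omega$, not necessarily known, such that $\|\tilde x-x^0\|\le D$ and

$$\langle F(x),x-\tilde x\rangle\ge0\quad\text{for all }x\in\Omega\text{ with }\|x-x^0\|>D.$$

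**Remark 3.1** A matrix $U$ as in (i) exists exactly when $Q+Q^T$ has at most $\nu\le n$ negative eigenvalues. Condition (ii) is standard [3, Section 2.2] and holds on every polytope.

Condition (ii) yields a solution within distance $2D$ of $x^0$. Indeed, let $x$ solve the problem truncated to the ball of that radius. If $x$ is interior to the ball, it solves (2.1). Otherwise (ii) shows that $\tilde x$ also minimizes $\langle F(x),\cdot\rangle$ on the truncated set. Since $\tilde x$ is interior to the ball, this minimum is the minimum over $\Omega$, and again $x$ solves (2.1). In particular, $\|r(x^0)\|\le3D$.

If $F$ is pseudomonotone and $x^0\notin\Omega^*\ne\emptyset$, the assumption holds with $\nu=1$ and $D=\mathrm{dist}(x^0,\Omega^*)$. It also holds with $\nu=1$ for

$$\Omega=R^2_+,\qquad F(x)=(x_1+2x_2-1,\ 2x_1+x_2-1).$$

This problem has no Minty solution: the test points $(1,0)$ and $(0,1)$ leave only the candidate $0$, and $(1/2,0)$ excludes it.

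A *call* is one projection onto $\Omega$ or one product with $Q$ or $Q^T$. Our bounds count calls only. Fix $\eta>0$ and put

$$\Phi(\theta)=\theta\log\theta\quad(\nu=1),\qquad \Phi(\theta)=\theta^{\alpha(\nu)+\eta}\quad(\nu\ge2).$$

In this section, the constants $C$ and those in $O(\cdot)$ depend only on $\nu$ and $\eta$. For $\nu=1$ they are absolute.

Call a pair $(\bar x,R)$ with $\bar x\in\Omega$ *admissible* if (ii) holds with $\bar x,R/10$ in place of $x^0,D$. We shall construct an inner procedure with the following property.

**(P)** For $0<\varepsilon\le1/4$, the procedure makes $O(\Phi(1/\varepsilon))$ calls and returns a point $z=\mathcal P(\bar x,R,\varepsilon)\in\Omega$. If $(\bar x,R)$ is admissible, then $\|r(z)\|\le\varepsilon R$.

Write $\Omega=\{x\mid\bar Ax\ge\bar b\}$.

**Algorithm 3.1**

*Step 0.* Set $k=0$.

*Step 1.* If $r(x^k)=0$, stop. Otherwise let $\mathcal I$ index the constraints active at $x^k-r(x^k)$. If the linear system

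$$\bar Ax\ge\bar b,\qquad \bar A_{\mathcal I}x=\bar b_{\mathcal I},\qquad F(x)=\bar A_{\mathcal I}^T\lambda,\qquad\lambda\ge0 \tag{3.1}$$

has a solution, return its $x$-part and stop.

*Step 2.* For $j=1,2,\dots$ and both $\bar x\in\{x^0,x^k\}$, compute $z=\mathcal P(\bar x,2^j\|r(x^k)\|,2^{-j-1})$. Let $x^{k+1}$ be the first such point with $\|r(z)\|\le\|r(x^k)\|/2$. Increase $k$ by one and go to Step 1.

In constructing $\mathcal P$, we translate and rescale so that $\bar x=0$ and $R=L=1$.

### A. One negative eigenvalue

Let $u$ be a unit vector such that $\langle Qv,v\rangle\ge0$ on $u^\perp$. For $\nu=1$ we can take $u=U$. For pseudomonotone $F$, Proposition 2.2 allows $u=F(x^0)/\|F(x^0)\|$, so no eigenvector is needed.

We combine He's search direction [16], Halpern's iteration, and a parameter bisection in the spirit of [11]. Let $\Pi$ project onto $u^\perp$, and let $\mathcal B$ be the unit ball of $u^\perp$. Put $E=\beta Q$ and $d(w)=(I+E^T)r(w)$.

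**Procedure 3.1** Let $m=\lceil20/\varepsilon\rceil$. For $t\in[-1,1]$, define

$$T_t(y)=P_{\mathcal B}\big(y-\Pi d(tu+y)\big),\qquad y_0=0,\qquad y_{j+1}=\tfrac{j+1}{j+2}T_t(y_j),$$

$$w(t)=tu+y_m,\qquad \psi(t)=t-P_{[-1,1]}\big(t-\langle u,d(w(t))\rangle\big).$$

Find $t$ with $|\psi(t)|\le1/m$ by bisection, and return $z=w(t)-r(w(t))$.

**Lemma 3.1** For $u$ as above, Procedure 3.1 has property (P) with $\Phi(\theta)=\theta\log\theta$.

**Proof** Let $\Delta$ denote differences between two arguments. Monotonicity of $N_\Omega$ gives $\langle\Delta r-E\Delta w,\Delta w-\Delta r\rangle\ge0$, that is,

$$\langle\Delta d,\Delta w\rangle\ge\|\Delta r\|^2+\langle E\Delta w,\Delta w\rangle.$$

For $\Delta w\perp u$, the right side is at least $\frac12\|\Pi\Delta d\|^2$. Thus $T_t$ is nonexpansive on $u^\perp$. It has a fixed point $y^*\in\mathcal B$ by Brouwer's theorem. For any nonexpansive map with a fixed point $y^*$, Lieder's theorem [17] bounds the fixed-point residual of the $j$th iterate above by $2\|y_0-y^*\|/(j+1)$. Hence $\|y_m-T_t(y_m)\|\le2/m$.

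Since $d$ is 2-Lipschitz, induction shows that $y_j$ is $j$-Lipschitz in $t$. Now $\psi(t)$ is the median of $t-1$, $\langle u,d(w(t))\rangle$ and $t+1$. So $\psi$ is $2(m+1)$-Lipschitz and $\psi(-1)\le0\le\psi(1)$. Bisection therefore needs $O(\log m)$ evaluations, each costing $O(m)$ calls.

Assume admissibility, and write $w,r,d$ for the final values. Put

$$Z=[-1,1]u+\mathcal B,\qquad w'=P_Z(w-d),\qquad\zeta=w-d-w',\qquad\delta=3/m\le1/10.$$

Then $\|w-w'\|\le\delta$ and $\|w\|\le\sqrt2$. Since $\zeta\in N_Z(w')$ and $Z$ contains the unit ball, $\langle\zeta,w'\rangle\ge\|\zeta\|$.

Let $x'=z$ if $\|z\|\le1/10$, and $x'=\tilde x$ otherwise. Admissibility and Proposition 2.1(ii) give $\langle(I-E)r,z-x'\rangle\ge0$. Adding $\langle(I-E)r,r\rangle\ge0$, we get $\langle(I-E)r,w-x'\rangle\ge0$. Since $\|d-(I-E)r\|\le\|r\|/5$,

$$0.8\|\zeta\|\le\langle\zeta,w-x'\rangle\le(\delta+\|r\|/5)\|w-x'\|\le1.6(\delta+\|r\|/5).$$

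Consequently

$$0.9\|r\|\le\|d\|\le\delta+\|\zeta\|\le3\delta+0.4\|r\|,$$

so $\|r\|\le6\delta$. Proposition 2.1 now gives $\|r(z)\|\le1.1\|r\|\le20/m\le\varepsilon$. ∎

### B. Several negative eigenvalues

We now search over a parameter $t\in R^\nu$. Solving a monotone problem afresh for each $t$ would cost about $\varepsilon^{-\nu}$ calls in total. Instead, we use solutions on coarse grids to regularize the problems on finer grids, which makes those problems cheaper.

Sums of increasingly strong regularizers appear in [20]. Ours are weak in the few directions along which the coarse solution moves. This keeps the resulting map of $t$ Lipschitz with a small constant.

Fix an integer $J>1/\eta$. Let $H$ be an integer, always assumed larger than a suitable constant. For $0\le i\le J$, put

$$\delta=H^{-2J},\qquad\Lambda=2\log(1/\delta),\qquad a_i=H^{-J-i},\qquad\mu_i=(\delta/a_i)^2.$$

Thus $a_0=\sqrt\delta$, $a_J=\delta$, $\mu_0=\delta$ and $\mu_J=1$.

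The weak directions are handled by cutting planes, as in fixed-point computation for nonexpansive maps [18].

**Lemma 3.2** Let $G$ be $O(1)$-Lipschitz and $\mu$-strongly monotone, with $\delta\le\mu\le1$, and let each evaluation cost one call. Let $W$ have $O(1)$ columns and $\|W\|\le1$. Suppose that $G-WW^T$ is $\delta$-strongly monotone, and that the solution $x^*$ of its variational inequality on $\Omega$ satisfies $\|x^*\|\le2$. Then $O(\Lambda^2/\mu)$ calls suffice to find, deterministically, a point of $\Omega$ within $\delta$ of $x^*$.

**Proof** Let $x(y)$ solve the variational inequality for $G(\cdot)-Wy$. Then $x(y^*)=x^*$ for $y^*=W^Tx^*$. Put $w=x(y)-x^*$ and $v=y-W^Tx(y)$. Comparing the two variational inequalities gives

$$\delta\|w\|^2+\|W^Tw\|^2\le\langle y-y^*,W^Tw\rangle.$$

Since $y-y^*=v+W^Tw$, it follows that

$$\langle v,y-y^*\rangle\ge\|v\|^2,\qquad\delta\|w\|\le\min\{\|v\|,\|y-y^*\|\}. \tag{3.2}$$

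Start with the cube $\|y\|_\infty\le3$, and let $y$ be the centroid of the current polytope. For a $\mu$-strongly monotone, $O(1)$-Lipschitz map, an extragradient step contracts the squared error by a factor $1-\mu/C$ [6]. By (3.2), $\|x(y)\|\le C/\delta$. So $O(\Lambda/\mu)$ calls give $\hat x\in\Omega$ within $\delta^7$ of $x(y)$. Put $\hat v=y-W^T\hat x$.

If $\|\hat v\|\le\delta^3$, then (3.2) gives $\|\hat x-x^*\|\le\delta$, and we stop. Otherwise retain the half-space $\{y'\mid\langle\hat v,y-y'\rangle\ge0\}$. It contains the ball of radius $\delta^4$ about $y^*$, since on that ball

$$\langle\hat v,y-y'\rangle\ge\|v\|^2-\delta^4\|v\|-C\delta^7>0.$$

A cut through the centroid retains at most the fraction $1-1/\mathrm e$ of the volume [19]. Hence there are $O(\Lambda)$ cuts. ∎

Let $P_1$ project onto the unit ball of $R^n$, and put

$$\tilde F(x)=F(x)+\kappa(x-P_1x),\qquad\kappa=25\sqrt\nu.$$

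Let $\Gamma_i$ be the grid of mesh $a_i$ in $\mathcal C=[-3,3]^\nu$. For $t\in\mathcal C$ and $0\le j\le J$, define $x_j(t)\in\Omega$ by

$$0\in\tilde F(x)+2U(U^Tx-t)+\sum_{i=0}^jS_i(t)(x-c_i(t))+N_\Omega(x). \tag{3.3}$$

Here $S_0=\delta I$ and $c_0=0$. The remaining terms are defined recursively.

Let $\hat x_{i-1}$ be the approximation to $x_{i-1}$ produced by Lemma 3.2. Let $c_i$ be the multilinear interpolant of $\hat x_{i-1}$ on $\Gamma_i$. For an edge $e$ of $\Gamma_i$ with midpoint $t_e$, let $\Delta_e$ be the difference of the values of $\hat x_{i-1}$ at its ends. Set

$$\omega_e(t)=\Big(\exp\big[-\Lambda(\|t-t_e\|_\infty/a_i-1)_+\big]-\delta^2\Big)_+,$$

$$S_i(t)^{-1}=\mu_i^{-1}I+a_i^{-2}\sum_e\omega_e(t)\Delta_e\Delta_e^T. \tag{3.4}$$

The weight $\omega_e$ is at least $1/2$ on every cell containing $e$. It vanishes when $\|t-t_e\|_\infty\ge2a_i$. Thus $S_j(t)=\mu_jI-WW^T$ for some $W$ with $O(1)$ columns and $\|W\|\le1$.

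The single-valued operator in (3.3) is $\delta$-strongly monotone, so $x_j(t)$ exists and is unique. Adding $WW^T$ makes this operator $\mu_j$-strongly monotone. Lemma 3.2 therefore applies with $\mu=\mu_j$ once we know that $\|x_j(t)\|\le2$.

**Lemma 3.3** Let Assumption 3.1(i) hold, and let $(0,1)$ be admissible. For $t,t'\in\mathcal C$ and $0\le i\le j\le J$,

$$\|x_j(t)\|<2,\qquad\|S_i(t)(x_j(t)-c_i(t))\|\le C\Lambda^j\delta, \tag{3.5}$$

$$\|U^T(x_J(t)-x_J(t'))\|\le C\Lambda^{J+1}\|t-t'\|. \tag{3.6}$$

**Proof** *Boundedness.* Let $v\in\tilde F(x)+N_\Omega(x)$. If $\|x\|>1$, admissibility gives

$$\langle v,x-\tilde x\rangle\ge\kappa(\|x\|-1)(\|x\|-1/10).$$

Hence, in all cases,

$$\kappa(\|x\|-1)_+\le2\|v\|. \tag{3.7}$$

Suppose that $x$ solves (3.3), that $\|x\|\ge2$, and that the sum in (3.3) has norm at most $\|x\|/2$. Then (3.7) gives $\kappa\|x\|/2\le11\sqrt\nu\|x\|$, which is impossible. This proves $\|x_0(t)\|<2$. It also proves $\|x_j(t)\|<2$ whenever that sum has norm at most 1.

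Write $\|w\|_{i,t}^2=\langle S_i(t)w,w\rangle$. We prove by induction on $j$ that

$$\|x_j(t)-c_i(t)\|_{i,t}\le C\Lambda^ja_i\qquad(i\le j). \tag{3.8}$$

Since $S_i\preceq\mu_iI$ and $\sqrt{\mu_i}\,a_i=\delta$, this implies (3.5) for large $H$. The case $j=0$ follows from $\|x_0(t)\|<2$. Assume (3.8) at all levels below $j$. Then Lemma 3.2 applies at those levels, and $\|\Delta_e\|\le6$ on $\Gamma_1,\dots,\Gamma_j$.

*Variation of the regularizers.* Let $1\le i\le j$. Along a unit-speed segment, $|\omega_e'|\le(\Lambda/a_i)(\omega_e+\delta^2)$ almost everywhere. Only $O(1)$ of these derivatives are nonzero at any point. Since $\delta^2/a_i^2\le\mu_i^{-1}$, (3.4) gives

$$\pm(S_i^{-1})'\preceq(C\Lambda/a_i)S_i^{-1}.$$

Apply Gronwall's inequality to each quadratic form, and invert. For $\|t-t'\|\le a_i/\Lambda$, the norms at $t$ and $t'$ are then equivalent up to a constant, and

$$\pm(S_i(t)-S_i(t'))\preceq C\Lambda a_i^{-1}\|t-t'\|S_i(t). \tag{3.9}$$

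If $e$ is an edge of a cell containing $t$, then (3.4) gives $\|\Delta_e\|_{i,t}\le\sqrt2a_i$. The partial derivatives of $c_i$ are convex combinations of such vectors $\pm\Delta_e/a_i$. Thus, for $t'$ as above and any vertex $s$ of that cell,

$$\|c_i(t)-c_i(t')\|_{i,t}\le C\|t-t'\|,\qquad\|x_{i-1}(s)-c_i(t)\|_{i,t}\le Ca_i. \tag{3.10}$$

The second bound also uses $\|x_{i-1}(s)-\hat x_{i-1}(s)\|\le\delta$ and $S_i\preceq I$.

If $\|x-c_i(t')\|_{i,t'}\le\theta a_i$ with $\theta\ge1$, then (3.9) and (3.10) give, for every $w$,

$$|\langle S_i(t)(x-c_i(t))-S_i(t')(x-c_i(t')),w\rangle|\le C\theta\Lambda\|t-t'\|\,\|w\|_{i,t}. \tag{3.11}$$

For $i=0$, the left side is zero.

*Induction step.* Let $s$ be a vertex of a cell of $\Gamma_j$ containing $t$. For large $H$, we have $\|t-s\|\le\sqrt\nu a_j\le a_i/\Lambda$ for all $i<j$. Put

$$w=x_j(t)-x_{j-1}(s),\qquad\mathcal E^2=\|U^Tw\|^2+\sum_{i\le j}\|w\|_{i,t}^2.$$

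Subtract the two inclusions (3.3) and pair with $w$. Use Assumption 3.1(i), estimate (3.11) at $x=x_{j-1}(s)$ for $i<j$, and (3.10) for $i=j$. This gives

$$\mathcal E^2\le2\|t-s\|\|U^Tw\|+C\Lambda^j\|t-s\|\sum_{i<j}\|w\|_{i,t}+Ca_j\|w\|_{j,t}.$$

Hence $\mathcal E\le C\Lambda^ja_j$. The triangle inequality, (3.10) and the induction hypothesis now yield (3.8).

Finally, compare $x_J(t)$ and $x_J(t')$ in the same way, using (3.11) for every $i\le J$. This proves (3.6) when $\|t-t'\|\le\delta/\Lambda$. Subdividing a segment proves it in general. ∎

The search over $t$ uses a cubical Sperner argument [21] and box halving as in [14]. Triangulate $\mathcal C$ by Kuhn's triangulation of $\Gamma_J$. Label a vertex $t$ by the least $l$ such that $t_l>(U^T\hat x_J(t))_l$, and by $\nu+1$ if there is none.

Call a simplex *complete* if it carries all $\nu+1$ labels. Call a $(\nu-1)$-face a *door* if it carries the labels $1,\dots,\nu$. A complete simplex has one door, and any other simplex has zero or two. So in any grid box, the number of complete simplices has the same parity as the number of boundary doors.

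**Procedure 3.2** Starting from $\mathcal C$, repeatedly halve a longest side of the current box as evenly as the grid allows. Keep the half with an odd number of boundary doors. When one cell remains, return $\hat x_J(t)$ for a vertex $t$ of a complete simplex in it. Compute the values $\hat x_i(s)$ only when needed, and store them. If the search fails or exceeds the budget (3.13), return $0$.

**Lemma 3.4** Under Assumption 3.1(i) with $\nu\ge2$, Procedure 3.2 has property (P) for a suitable $H=H(\varepsilon,\nu,\eta)$.

**Proof** The budget bounds the cost for inadmissible input, so assume admissibility.

Since $\|\hat x_J\|<3$, label $l$ is absent from the face $t_l=-3$, and all labels on the face $t_l=3$ are at most $l$. Thus all boundary doors of $\mathcal C$ lie in the face $t_\nu=3$. The labeling of that face has the same two properties in dimension $\nu-1$. By induction on the dimension, the number of complete simplices is odd, and the search finds one.

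Each coordinate of $t-U^T\hat x_J(t)$ is positive at one vertex of this simplex and nonpositive at another. By (3.6), $\|t-U^Tx_J(t)\|\le C\Lambda^{J+1}\delta$ at its vertices. By (3.3) and (3.5), the set $(\tilde F+N_\Omega)(x_J(t))$ contains a vector $v$ with $\|v\|\le C\Lambda^{J+1}\delta$. By (3.7), the set $(F+N_\Omega)(x_J(t))$ contains a vector of norm at most $3\|v\|$. Proposition 2.1 gives

$$\|r(\hat x_J(t))\|\le C\Lambda^{J+1}\delta. \tag{3.12}$$

All labels used lie on $O(\Lambda)$ axis-parallel hyperplanes. Evaluating $S_i(t)$ and $c_i(t)$ requires $\hat x_{i-1}$ only at vertices of $\Gamma_i$ within maximum-norm distance $3a_i$ of $t$. Following the recursion, every required vertex of $\Gamma_i$ lies within $6a_i$ of one of these hyperplanes.

There are $O(\Lambda a_i^{1-\nu})$ such vertices. Each costs $O(\Lambda^2/\mu_{i-1})=O(\Lambda^2H^2a_i^2/\delta^2)$ calls. The values of $\hat x_J$ cost $O(\Lambda^3\delta^{1-\nu})$ calls in all. Since $\delta\le a_i\le\sqrt\delta$, the total is at most

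$$C\Lambda^3H^2\delta^{-2}\max_i a_i^{3-\nu}\le C\Lambda^3\delta^{-\alpha(\nu)-1/J}. \tag{3.13}$$

Take the least permitted $H$ for which the right side of (3.12) is at most $\varepsilon$. Then $1/\delta=O(\varepsilon^{-1}\log^{J+1}\varepsilon^{-1})$. Since $1/J<\eta$, the bound (3.13) is $O(\varepsilon^{-\alpha(\nu)-\eta})$. ∎

### C. Convergence and its rate

Finite termination follows from a standard polyhedral argument, as in Robinson [22].

**Theorem 3.1** Under Assumption 3.1, Algorithm 3.1 is well defined and stops after finitely many iterations at a point of $\Omega^*$.

**Proof** By (P), Step 2 ends at the latest when $2^j\|r(x^k)\|\ge10D$. Thus $\|r(x^k)\|\le2^{-k}\|r(x^0)\|$. Every solution of (3.1) gives a point of $\Omega^*$.

Let $V_{\mathcal I}$ be the set of $v$ for which (3.1) is feasible with $F-v$ in place of $F$. It is a projection of a polyhedron, hence closed. There are finitely many index sets. So there is $\varepsilon_0>0$ such that $\mathrm{dist}(0,V_{\mathcal I})<\varepsilon_0$ implies $0\in V_{\mathcal I}$.

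For the index set in Step 1, Proposition 2.1(ii) gives $\mathrm{dist}(0,V_{\mathcal I})\le11L\|r(x^k)\|$. Hence the test succeeds once $k$ is large. ∎

The output solves (1.1) if the cone $K$ lies in the range of $f$. Under the hypotheses of [1], Theorem 2.1 converts it into a solution of (1.1) without this range condition.

We now state the main result.

**Theorem 3.2**

(a) Let Assumption 3.1 hold, and let $0<\varepsilon\le1/2$. Algorithm 3.1 finds $x\in\Omega$ with $\|r(x)\|\le\varepsilon D$ within

$$O(\varepsilon^{-1}\log\varepsilon^{-1})\ \text{ calls if }\nu=1,\qquad O(\varepsilon^{-\alpha(\nu)-\eta})\ \text{ calls if }\nu\ge2.$$

The first constant is absolute, and the second depends only on $\nu$ and $\eta$.

(b) Let $F$ be pseudomonotone on $\Omega$, and let $x^0\notin\Omega^*\ne\emptyset$. Then the first bound holds with $D=\mathrm{dist}(x^0,\Omega^*)$. Suppose also that $\tau\ge2$ satisfies $\mathrm{dist}(x^k,\Omega^*)\le\tau\|r(x^k)\|$ at the iterates. Then each iteration costs $O(\tau\log\tau)$ calls, and

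$$\mathrm{dist}(x^k,\Omega^*)\le\tau\|r(x^0)\|\,2^{-k}.$$

Both statements remain true if the test (3.1) is omitted.

**Proof** Put $\rho_k=\|r(x^k)\|\le3D$. Step 2 ends with $2^j\le20D/\rho_k$. Since $\Phi(2\theta)\ge2\Phi(\theta)$, it costs $O(\Phi(40D/\rho_k))$ calls. The numbers $\rho_k$ at least halve at each iteration. So the costs of the iterations with $\rho_k>\varepsilon D$ sum to $O(\Phi(1/\varepsilon))$, which proves (a).

In (b), every solution is a Minty solution. Hence $(x^k,R)$ is admissible as soon as $R\ge10\,\mathrm{dist}(x^k,\Omega^*)$. Step 2 therefore ends with $2^j\le20\tau$, and Lemma 3.1 gives its cost. The distance bound follows from $\rho_k\le2^{-k}\rho_0$. ∎

A finite $\tau$ always exists, since a solvable affine variational inequality on a polyhedron satisfies such an error bound wherever the residual is small [22].

## IV. OPTIMALITY OF THE CONVERGENCE RATE

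Consider deterministic methods that are given $n,L,D,U$, the point $x^0=0$, and $F(0)$. They obtain all further information through calls. Their query points and their other computations are unrestricted. Algorithm 3.1 without the test (3.1) is such a method.

**Theorem 4.1** Fix $\nu\ge1$. There is $c>0$ such that, for every sufficiently small $\varepsilon$, the following holds in a suitable dimension $n$. In the worst case, every deterministic method needs at least

$$c\,\varepsilon^{-1}\log\varepsilon^{-1}\ \text{ calls if }\nu=1,\qquad c\,\varepsilon^{-\alpha(\nu)}\ \text{ calls if }\nu\ge2$$

to find $x$ with $\|r(x)\|\le\varepsilon D$ under Assumption 3.1. This holds even when $\Omega$ is a full-dimensional polytope in the ball of radius $D$ about $0$.

We reduce from a discrete fixed-point problem. Let $\Gamma=\{0,\dots,m\}^\nu$. A *valid labeling* assigns to each $i\in\Gamma$ a vector $\xi_i$ that is zero or a signed coordinate vector, subject to two conditions:

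- $i+\xi_i\in\Gamma$;
- neighbors, meaning vertices with $\|i-i'\|_\infty\le1$, never have opposite nonzero labels.

Let $b_\nu(m)$ be the number of label queries that a deterministic method needs, in the worst case, to locate a zero label. Chen and Deng [14] proved that $b_\nu(m)\ge c_\nu m^{\nu-1}$ for fixed $\nu\ge2$ and large $m$. Also $b_1(m)\ge\log_3(m+1)$, because the unique zero can be at any vertex.

We build a problem in which each label costs many calls to uncover. The next lemma shows that this cost cannot be shared among labels. Its proof uses a Möbius identity from the theory of contractions [24].

Let $e_{i,j}$ ($i\in\Gamma$, $j\ge0$) be an orthonormal basis of a Hilbert space, and let $Se_{i,j}=e_{i,j+1}$. For $0<\rho<1$, put

$$k_i=\sqrt{1-\rho^2}\sum_j\rho^je_{i,j}.$$

**Lemma 4.1** Let $Y$ be a finite-dimensional space of finitely supported vectors with $S^TY\subseteq Y$. Then

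$$\sum_i\|P_Yk_i\|^2\le2\dim Y\,\log(1/\rho).$$

**Proof** Put $V=P_YS|_Y$. Its adjoint $S^T|_Y$ is nilpotent. Since $Y^\perp$ is $S$-invariant, $P_YS^j=V^jP_Y$. Hence

$$P_Yk_i=\sqrt{1-\rho^2}\,(I-\rho V)^{-1}P_Ye_{i,0},\qquad I-VV^T=\sum_i(P_Ye_{i,0})(P_Ye_{i,0})^T.$$

For $W=(I-\rho V)^{-1}(\rho I-V)$, expansion gives

$$I-WW^T=(1-\rho^2)(I-\rho V)^{-1}(I-VV^T)(I-\rho V^T)^{-1}.$$

The sum in the lemma therefore equals $\mathrm{tr}(I-WW^T)$, which is at most $-\log\det(WW^T)$. Nilpotence gives $\det W=\rho^{\dim Y}$. ∎

**Proof of Theorem 4.1** Constants $C$ now depend only on $\nu$. Put $c_0=2^{-\nu/2-2}$. Let $\sigma>0$ be a constant, chosen small relative to all constants $C$. Take

$$m^{-2}\le\mu\le c_0^2/4,\qquad\rho=1/(1+\mu).$$

Suppose that a method always succeeds within $T$ calls in the dimension constructed below.

*Step 1: the problems.* Truncate the basis, the shift $S$ and the vectors $k_i$ to $j\le\ell$. Choose $\ell\ge T+3$ so large that $\|k_i\|\ge1/2$. Add $T+2$ spare orthonormal vectors, on which $S=0$, and call the resulting space $\mathcal Y$. Let $P_0$ project onto $E_0=\mathrm{span}\{e_{i,0}\}$. Since $\|S^Ty\|^2\le\|y\|^2-\|P_0y\|^2$,

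$$\langle y-Sy,y\rangle\ge\tfrac12\|P_0y\|^2. \tag{4.1}$$

Fix a smooth nonnegative partition of unity $\chi_i(t)=\chi(t-i)$, with $\chi$ supported in $(-1,1)^\nu$. Fix a smooth $\gamma:R\to[0,1]$ that equals 0 on $(-\infty,1/2]$ and 1 on $[1,\infty)$. Given a valid labeling and subspaces $Z_i\subseteq\mathcal Y$, to be chosen in Step 2, define

$$\gamma_i(y)=\gamma\Big(\frac{16\mu\,\mathrm{dist}(y,Z_i)^2}{c_0^2\sigma^4}\Big),$$

$$\Psi(t,y)=\sum_{i\in\Gamma}\chi_i(t)\gamma_i(y)\xi_i,\qquad b(t)=\sum_{i\in\Gamma}\chi_i(t)e_{i,0}.$$

Let $x=(t,s,y)$ range over

$$X=[0,m]^\nu\times\{s\in R^\nu:\|s\|\le\sigma^3\}\times\{y\in\mathcal Y:\|y\|\le m,\ \|P_0y\|\le1\},$$

and put

$$\varphi(x)=\tfrac12\|t\|^2+\tfrac12\|s\|^2+\tfrac\mu2\|y\|^2+\tfrac14\|P_0y\|^2+\sigma^3\langle s,\Psi(t,y)\rangle-\sigma^2\langle y,b(t)\rangle.$$

We have $\|\nabla\gamma_i\|\le C\sqrt\mu/\sigma^2$ and $\|\nabla^2\gamma_i\|\le C\mu/\sigma^4$. On $X$, the second derivative of the last two terms in a direction $(\dot t,\dot s,\dot y)$ is therefore bounded in absolute value by

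$$C\sigma\big(\|\dot t\|^2+\|\dot s\|^2+\mu\|\dot y\|^2+\|P_0\dot y\|^2\big).$$

Hence $\varphi$ is convex on $X$. Also $\|\nabla\varphi\|\le Cm$ and $|\varphi|<C_1m^2$ on $X$, for a constant $C_1$. Define

$$\Omega=\{(x,h)\mid x\in X,\ \varphi(x)/m\le h\le C_1m\},$$

$$F(x,h)=(Q_0x,\ m),\qquad Q_0(t,s,y)=(s-t,\ s,\ y-Sy-\tfrac12P_0y).$$

This $\Omega$ is a convex body. It contains $0$ and lies in the ball of radius $D=Cm$ about $0$. By (4.1), Assumption 3.1 holds with $L=2$ and with $U$ spanning the $t$-coordinates. We pass to a polytope at the end of Step 2.

*Step 2: answering the calls.* We maintain an increasing subspace

$$Z=E_0\oplus SY\oplus Z',$$

where $S^TY\subseteq Y$ and $Z'$ is spanned by spare vectors. Initially $Y=Z'=\{0\}$.

By the rotation argument of Nemirovsky [23], we may assume that the $y$-part of every query lies in $Z$. In detail, we maintain an isometry from $Z$ into the method's $y$-space. If a query has a component orthogonal to its image, we add an unused spare vector to $Z'$ and map it to the direction of that component. When $Z$ grows otherwise, we extend the isometry by a fixed rule. At the end, we extend it to all of $\mathcal Y$. This change of coordinates does not affect the data initially given to the method.

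For a product query with $y$-part $y\in Z$, add the component of $y$ in $E_0\oplus SY$ to $Y$. This preserves $S^TY\subseteq Y$. Since $Y\subseteq E_0\oplus SY$, the vectors $Sy$, $S^Ty$ and $P_0y$ all lie in the enlarged $Z$. The answer does not involve the labels. The truncation level $\ell$ is never reached.

Call $i$ *heavy* if $\|P_Zk_i\|>c_0$. Initially no vertex is heavy, since $1-\rho^2\le2\mu\le c_0^2/2$. When $i$ or one of its neighbors first becomes heavy, we *open* $i$: we query $\xi_i$, and let $Z_i$ be the space $Z$ just before this enlargement. For vertices that are never opened, $Z_i$ is the final $Z$. In either case,

$$\|P_{Z_i}k_{i'}\|\le c_0\qquad\text{whenever }\|i-i'\|_\infty\le1. \tag{4.2}$$

Now consider a projection query. Every $Z_i$, including those fixed later, contains the current $Z$ or is contained in it. So $\Omega$ is invariant under the reflection $y\mapsto2P_Zy-y$. By uniqueness, the required projection equals the projection onto $\Omega\cap\{y\in Z\}$. On this set, $\gamma_i=0$ for all unopened $i$. Thus the answer is determined by the labels already queried.

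After the method stops, use two further calls to compute the residual of its output. Then $\dim Y\le T+2$, and

$$\|P_Zk_i\|^2=1-\rho^2+\rho^2\|P_Yk_i\|^2.$$

Every heavy vertex thus has $\|P_Yk_i\|^2\ge c_0^2/2$. Since $\log(1/\rho)\le\mu$, Lemma 4.1 shows that

$$\text{at most }C\mu(T+2)\text{ labels have been queried.} \tag{4.3}$$

Take the convex hull of $0$, all projection answers, and a full-dimensional simplex in $\Omega$. This polytope gives the same answers and the same final residual as $\Omega$, and it satisfies Assumption 3.1. The method succeeds on it, so that residual has norm at most $\varepsilon D$.

*Step 3: a small residual reveals a zero label.* Suppose that

$$\varepsilon D\le\sigma^4\sqrt\mu. \tag{4.4}$$

Let $(x,h)$ be the last projection answer. By Proposition 2.1(ii), the set $(F+N_\Omega)(x,h)$ contains a vector of norm at most $C\sigma^4\sqrt\mu$.

Normal vectors at $(x,h)$ have the form $(\lambda\nabla\varphi(x)+\zeta,\ -\lambda m+\lambda')$. Here $\zeta\in N_X(x)$, and $\lambda,\lambda'\ge0$ are the multipliers of the lower and upper bounds on $h$. The last coordinate forces $\lambda>0$. So the lower bound is active, $\lambda'=0$, and $|\lambda-1|\le C\sigma^4\sqrt\mu/m$. Consequently

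$$\|Q_0x+\nabla\varphi(x)+\zeta\|\le C\sigma^4\sqrt\mu.$$

Using $\|s\|\le\sigma^3$ and the derivative bounds, we obtain

$$\|s+\zeta_t\|\le C\sigma^4+C\sigma^2\|P_0y\|, \tag{4.5}$$

$$\|2s+\sigma^3\Psi+\zeta_s\|\le C\sigma^4, \tag{4.6}$$

$$\|(1+\mu)y-Sy-\sigma^2b(t)+\zeta_y\|\le C\sigma^4\sqrt\mu. \tag{4.7}$$

Put $k(t)=\sum_i\chi_i(t)k_i$ and $\bar y=\sigma^2k(t)/\sqrt{2\mu+\mu^2}$. This vector solves $(1+\mu)\bar y-S\bar y=\sigma^2b(t)$, and it satisfies the constraints on $y$. Pairing the vector in (4.7) with $y-\bar y$ and using (4.1), we find

$$\sqrt\mu\|y-\bar y\|+\|P_0(y-\bar y)\|\le C\sigma^4. \tag{4.8}$$

At most $2^\nu$ vertices have $\chi_i(t)>0$, and they are mutual neighbors. Hence $\|k(t)\|\ge2c_0$. For each such $i$, (4.2) gives $\mathrm{dist}(k(t),Z_i)\ge c_0$. By (4.8),

$$\mathrm{dist}(y,Z_i)\ge\frac{c_0\sigma^2/2-C\sigma^4}{\sqrt\mu}\ge\frac{c_0\sigma^2}{4\sqrt\mu}.$$

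So $\gamma_i(y)=1$ for all these vertices. They have all been opened, because $y$ lies in the final $Z$.

Next, (4.8) gives $\|P_0y\|\le C\sigma^2$. The point $-\sigma^3\Psi/2$ satisfies the constraint on $s$, so (4.6) gives $\|s+\sigma^3\Psi/2\|\le C\sigma^4$. With (4.5), this yields

$$\|\zeta_t-\sigma^3\Psi/2\|\le C\sigma^4.$$

The condition $i+\xi_i\in\Gamma$ implies $\langle\zeta_t,\Psi\rangle\le0$. Therefore $\|\Psi\|\le C\sigma$.

If all the labels with $\chi_i(t)>0$ were nonzero, no cancellation could occur, and we would have $\|\Psi\|_1=1$. For small $\sigma$ this is impossible. Hence a zero label has been queried.

*Step 4: choice of parameters.* The simulation finds a zero of every valid labeling. By (4.3),

$$T+2\ge\frac{b_\nu(m)}{C\mu}$$

whenever (4.4) holds. For a small constant $c>0$, two choices satisfy (4.4).

- Take $m=\lfloor c\varepsilon^{-1/2}\rfloor$ and $\mu=m^{-2}$. This gives the order $\varepsilon^{-1}\log\varepsilon^{-1}$ for $\nu=1$, and $\varepsilon^{-(\nu+1)/2}$ for $\nu\ge2$.
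- Take $m=\lfloor c/\varepsilon\rfloor$ and $\mu=c_0^2/4$. This gives the order $\varepsilon^{-(\nu-1)}$ for $\nu\ge2$.

The larger bound proves the theorem. ∎

## V. CONCLUSION

Under Assumption 3.1, the dimension-free deterministic complexity of (2.1) has exponent $\max\{(\nu+1)/2,\nu-1\}$. With one negative eigenvalue, it is exactly of order $\varepsilon^{-1}\log\varepsilon^{-1}$. This case contains all the problems treated in [1], for which the algorithm also halves the residual every $O(\tau\log\tau)$ calls and leads to an exact solution of the GLCP.

The bounds count projections and matrix–vector products. They exclude finding the affine hull and $U$, the linear feasibility tests, and other arithmetic, which is substantial in Procedure 3.2. Three questions remain open here: whether the logarithm can be removed for pseudomonotone problems, whether $\eta$ can be removed for $\nu\ge2$, and whether randomization lowers the exponents.

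## REFERENCES

[1] J. Liu, L. Tang and Q. Ren, "A sub linearly convergent algorithm for generalized linear complementarity problem over a polyhedral cone," Int. J. Eng. Sci. Innov. Technol., vol. 6, no. 4, 2017.

[2] R. Andreani, A. Friedlander and S.A. Santos, "On the resolution of the generalized nonlinear complementarity problem," SIAM J. Optim., vol. 12, pp. 303–321, 2001.

[3] F. Facchinei and J.S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, 2003.

[4] M.V. Solodov and B.F. Svaiter, "A new projection method for variational inequality problems," SIAM J. Control Optim., vol. 37, pp. 765–776, 1999.

[5] M.V. Solodov, "Convergence rate analysis of iterative algorithms for solving variational inequality problems," Math. Program., vol. 96, pp. 513–528, 2003.

[6] P. Tseng, "On linear convergence of iterative methods for the variational inequality problem," J. Comput. Appl. Math., vol. 60, pp. 237–252, 1995.

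[7] C.D. Dang and G. Lan, "On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators," Comput. Optim. Appl., vol. 60, pp. 277–310, 2015.

[8] I. Anagnostides, G. Farina, T. Sandholm and B.H. Zhang, "A polynomial-time algorithm for variational inequalities under the Minty condition," arXiv:2504.03432.

[9] J. Diakonikolas, "Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities," Proc. COLT, 2020.

[10] T. Yoon and E.K. Ryu, "Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm," Proc. ICML, 2021.

[11] B. Adsul, J. Garg, R. Mehta, M. Sohoni and B. von Stengel, "Fast algorithms for rank-1 bimatrix games," Oper. Res., vol. 69, 2021.

[12] R. Mehta, "Constant rank bimatrix games are PPAD-hard," Proc. STOC, 2014.

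[13] M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," J. Complexity, vol. 5, pp. 379–416, 1989.

[14] X. Chen and X. Deng, "Matching algorithmic bounds for finding a Brouwer fixed point," J. ACM, vol. 55, no. 3, 2008.

[15] J.-P. Crouzeix and S. Schaible, "Generalized monotone affine maps," SIAM J. Matrix Anal. Appl., vol. 17, pp. 992–997, 1996.

[16] B.S. He, "A new method for a class of linear variational inequalities," Math. Program., vol. 66, pp. 137–144, 1994.

[17] F. Lieder, "On the convergence rate of the Halpern-iteration," Optim. Lett., vol. 15, pp. 405–418, 2021.

[18] Z. Huang, L. Khachiyan and K. Sikorski, "Approximating fixed points of weakly contracting mappings," J. Complexity, vol. 15, pp. 200–213, 1999.

[19] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," Pacific J. Math., vol. 10, pp. 1257–1261, 1960.

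[20] Z. Allen-Zhu, "How to make the gradients small stochastically: even faster convex and nonconvex SGD," Proc. NeurIPS, 2018.

[21] H.W. Kuhn, "Some combinatorial lemmas in topology," IBM J. Res. Develop., vol. 4, pp. 518–524, 1960.

[22] S.M. Robinson, "Some continuity properties of polyhedral multifunctions," Math. Program. Study, vol. 14, pp. 206–214, 1981.

[23] A.S. Nemirovsky, "Information-based complexity of linear operator equations," J. Complexity, vol. 8, pp. 153–175, 1992.

[24] B. Sz.-Nagy and C. Foias, Harmonic Analysis of Operators on Hilbert Space, North-Holland, 1970.
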